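# An Integral Test for Generic Exact Penalization of Approximate Directional Minima on Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known exact penalty for an approximate directional minimum involves the minimum point itself. We determine which functions $\omega(d(x,A))$ of the distance to the feasible set can replace it, when $A\subset\mathbb R^n$ is compact and convex and the proper closed convex cone of directions is in generic linear position. Here $\omega$ is continuous, nondecreasing and zero only at $0$. Let $m=n-\max\{1,k\}$, where $k$ is the dimension of the largest subspace contained in the cone. For $m\ge2$, a multiple of $\omega(d(\cdot,A))$ is exact at all minima at once, for every such $A$ and almost every linear image of the cone, if and only if $\int_0^1\omega(s)^{-m-1}\,ds<\infty$. When the integral diverges, we construct a convex body for which exactness fails in almost every position, already for a linear objective. In particular, the critical power $s^{1/(m+1)}$ fails. For $m=1$ the condition is instead $\sqrt s=O(\omega(s))$.

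*2020 Mathematics Subject Classification.* 90C29, 90C31, 49J53, 52A20.

*Key words and phrases.* directional minimality, approximate minima, exact penalty, error bound, convex body.

## 1. Introduction

This paper asks how far the exact penalization of directional minima can be improved. Clarke's principle [5, Proposition 2.4.3] removes a constraint $x\in A$ by adding a multiple of $d(x,A)$ to a Lipschitz objective, and Ye [13] extended it to vector problems. Directional Pareto minima, for which $\bar x$ is compared only with points of $\bar x+\operatorname{cone}L$, were introduced in [4]. Their penalization was studied in [3] and, for approximate minima, by Chelmuş [2]. The penalty in [2, Theorem 2.4] is a multiple of
$$d(x,A\cap[\bar x+\operatorname{cone}L]).$$
Unlike Clarke's penalty, it cannot be written down before $\bar x$ is known.

We look for a penalty $\omega(d(x,A))$ that serves all the minima at once. In general none exists if $A$ is nonconvex or the directions are in special position (Example 2.4). For compact convex sets and convex cones in generic position, we characterize the admissible functions $\omega$ by the conditions given in the abstract. The main part of the work is the lower bound. It applies to every $\omega$ with a divergent integral, however slow the divergence, so the same part of the boundary of $A$ has to create obstructions at infinitely many scales.

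The question amounts to an error bound that is uniform in $\bar x$. Hoffman's theorem [7] gives a linear bound of this kind for polyhedral data. Robinson's bound [10] covers convex data, but its constant depends on a Slater-type condition that fails at some points $\bar x$. The closest geometric result we know is the theorem of Ewald, Larman and Rogers [6], which implies that the directions of the segments in the boundary of a convex body form a null set; see [11, Section 2.3] for extensions. That theorem gives no rate. Our upper estimate makes its method of parallel sections and cap coverings quantitative. In the lower bound, the use of an energy integral to control projections follows Kaufman [8].

The paper is organized as follows. Section 2 reduces exactness to an error bound. Section 3 proves that convergence of the integral is sufficient and settles the case $m=1$. Section 4 contains the construction and the main result, Theorem 4.6, followed by an example. Some remarks close the paper.

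Throughout, $X=\mathbb R^n$ with $n\ge2$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $\operatorname{vol}$ is Lebesgue measure. We write $B(x,r)$ and $D(x,r)$ for open and closed balls, $D_X$ and $S_X$ for the closed unit ball and the unit sphere, and $K^+$ for the positive dual of a cone $K$. The letter $C$ denotes positive constants that may change from line to line. For a compact convex set $V$ and a unit vector $\nu$, the cap of width $h\ge0$ is
$$V(\nu,h):=\{x\in V\mid \langle\nu,x\rangle\ge\max_V\langle\nu,\cdot\rangle-h\}.$$

We use four classical facts; see [11] for the first three and [12, Section 12.15] for the last.

- **(F1)** If $z$ is the centroid of a convex body $V\subset\mathbb R^d$, then $z-V\subset d(V-z)$.
- **(F2)** If $V\subset\mathbb R^d$ is compact and convex, with diameter at most $R$, and $h\le R$, then the $h$-neighborhood of $\operatorname{bd}V$ has volume at most $C_dhR^{d-1}$. Its part inside $V$ satisfies this bound for all $h>0$.
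- **(F3)** (Alexandrov) A finite convex function has a second-order Taylor expansion at almost every point.
- **(F4)** (Lévy) If events $\mathcal A_j$ are adapted to a filtration $(\mathcal F_j)$, then almost surely on $\{\sum_j\mathbb P(\mathcal A_j\mid\mathcal F_{j-1})=\infty\}$ infinitely many of them occur.

## 2. Approximate minima and uniformly exact penalties

Let $Y$ be a normed space ordered by a proper pointed convex cone $Q$, and let $S_Q$ be the set of unit vectors of $Q$. Let $F:X\rightrightarrows Y$. Let $A\subset X$ and $L\subset S_X$ be nonempty and closed, and put $K:=\operatorname{cone}L$.

**Definition 2.1** ([2]). Let $\varepsilon,\delta>0$ and $c\in S_Q$. A point $(\bar x,\bar y)\in\operatorname{Gr}F$ with $\bar x\in A$ is an *$(\varepsilon,\delta,c)$-minimum* of $F$ on $A$ with respect to $L$ if
$$\big(F(B(\bar x,\varepsilon)\cap A\cap[\bar x+K])+\delta c-\bar y\big)\cap-Q=\emptyset .$$
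It is an *$(\varepsilon,\delta)$-minimum* if this holds for every $c\in S_Q$.

The hypothesis on the objective in [2, Theorem 2.4] is that, for some $\ell>0$ and $c\in S_Q$,
$$F(x'')+\ell|x''-x'|c\subset F(x')+Q\quad\text{for all }x',x''\in B(\bar x,\varepsilon)\cap[\bar x+K].\tag{2.1}$$

**Definition 2.2.** A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *uniformly exact* for $(A,L)$ if for every $\varepsilon>0$ there is $\lambda>0$ with the following property. Whatever $Y,Q,F,\ell,c,\delta$ are, every $(\varepsilon,\delta)$-minimum of $F$ on $A$ at which (2.1) holds is an $(\varepsilon,\delta)$-minimum on $X$, with respect to the same $L$, of
$$x\mapsto F(x)+\lambda\ell\,\omega(d(x,A))\,c .$$

This property is governed by the nondecreasing function
$$\Delta(s):=\sup\{d(x,A\cap[a+K])\mid a\in A,\ x\in a+K,\ d(x,A)\le s\}.$$

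**Proposition 2.3.** *Let $A$ be compact. If a gauge $\omega$ is uniformly exact for $(A,L)$, then $\Delta(s)=O(\omega(s))$ as $s\downarrow0$. The converse holds when $A$ and $K$ are convex.*

*Proof.* Take the $\lambda$ that corresponds to $\varepsilon=\operatorname{diam}A+2$. For $a\in A$, the scalar function $f=-d(\cdot,A\cap[a+K])$ satisfies (2.1) with $\ell=c=1$, and $a$ is an $(\varepsilon,\delta)$-minimum of $f$ on $A$ for every $\delta>0$. Hence $f+\lambda\omega(d(\cdot,A))\ge0$ on $B(a,\varepsilon)\cap[a+K]$. This gives $\Delta\le\lambda\omega$ on $[0,1]$.

Conversely, since $\Delta(0)=0$ and $\Delta(s)\le s+\operatorname{diam}A$, there is $\lambda$ with $\Delta\le\lambda\omega$ on $[0,\varepsilon]$. Let $x\in B(\bar x,\varepsilon)\cap[\bar x+K]$, and let $z$ be its projection onto the convex set $A\cap[\bar x+K]$. Then $|z-\bar x|\le|x-\bar x|<\varepsilon$ and $|x-z|\le\lambda\omega(d(x,A))$. By (2.1),
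$$F(x)+\lambda\ell\,\omega(d(x,A))c\subset F(z)+Q .$$
So if $x$ violates minimality for the penalized problem, then $z$ violates it for the constrained one. □

The next example explains our assumptions.

**Example 2.4.** (i) Let $A=S_X\cup\frac12D_X$ and $L=\{w\}$, with any $w\in S_X$. Take $x\perp w$ with $|x|=\frac12+s$, where $s>0$ is small, and put $a=x-(1-|x|^2)^{1/2}w$. The ray $a+K$ misses $\frac12D_X$, so $\Delta(s)\ge\frac12$. No gauge is uniformly exact, whatever the direction.

(ii) Let $A\subset\mathbb R^3$ be the convex hull of the circle $\{(y,0)\mid|y|=1\}$ and the point $(1,0,1)$, and let $L=\{e_3\}$. For $a\ne e_1$ on the circle, $A\cap[a+K]=\{a\}$, while $d(a+e_3,A)\to0$ as $a\to e_1$. Thus $\Delta(s)\ge1$ for all $s>0$, although $A$ is convex.

We now fix the setting for the rest of the paper. Let $1\le q\le n$, and let $K_0\subset\mathbb R^q$ be a closed convex pointed cone, with $K_0\ne\{0\}$ if $q=n$. For a $q\times n$ matrix $M$ of rank $q$, put
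$$K_M:=M^{-1}(K_0),\qquad L_M:=K_M\cap S_X,\qquad m:=\min\{q,n-1\}.$$
Every closed convex cone other than $\{0\}$ and $X$ has this form, and its largest subspace has dimension $n-q$. We have $K_M^+=M^\top K_0^+$.

As $M$ varies, $K_M$ runs through the images of one cone under all invertible linear maps. "Almost every $M$" refers to Lebesgue measure on matrices. Thus $m=n-1$ for a ray or any other pointed cone, and $m$ is the codimension for a subspace. We write $\Delta_M$ for the function $\Delta$ of $(A,L_M)$.

## 3. Sufficient conditions for uniform exactness

In this section $A$ is nonempty, compact and convex. The first lemma is a form of the cap covering argument of [6], based on the regions of Macbeath [9].

**Lemma 3.1.** *Let $V_0,V_1\subset\mathbb R^m$ be nonempty compact convex sets of diameter at most $R$. There is $C=C(m,R)$ such that, for all $h>0$,*
$$\operatorname{vol}\bigcup_{|\nu|=1}\big(V_1(\nu,h)-V_0(\nu,h)\big)\le Ch .$$

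*Proof.* Adding the unit ball to both sets only enlarges the union, so we may assume that $V:=V_0+V_1$ has interior points. Let $z_\nu$ be the centroid of $V(\nu,2h)$, and put $W_\nu:=(V-z_\nu)\cap(z_\nu-V)$. By (F1),
$$V(\nu,2h)\subset z_\nu+mW_\nu.$$
If an affine function $\varphi$ is nonnegative on $V$, then
$$|\varphi(z_\nu+y)-\varphi(z_\nu)|\le\varphi(z_\nu)\quad\text{for }y\in W_\nu.\tag{3.1}$$

Choose a maximal family of pairwise disjoint sets $z_{\nu_j}+\frac12W_{\nu_j}$; it is at most countable. Let $\varphi_j:=\max_V\langle\nu_j,\cdot\rangle-\langle\nu_j,\cdot\rangle$. By (3.1), $\varphi_j\le3h$ on the $j$th set. All these sets therefore lie in $V$ within distance $3h$ of $\operatorname{bd}V$, and (F2) gives $\sum_j\operatorname{vol}W_{\nu_j}\le Ch$. For each $j$ fix $y_i^j\in V_i(\nu_j,0)$, $i=0,1$.

Now let $x_i\in V_i(\nu,h)$, $i=0,1$. The set $z_\nu+\frac12W_\nu$ meets some $z_{\nu_j}+\frac12W_{\nu_j}$. By (3.1), $\varphi_j(z_\nu)\le6h$, and so $\varphi_j\le bh$ on $V(\nu,2h)$, where $b=6(m+1)$. In particular $\varphi_j(x_0+x_1)\le bh$. It follows that both $x_1+y_0^j$ and $x_0+y_1^j$ belong to $V(\nu_j,bh)$.

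By convexity, this cap lies in the image of $V(\nu_j,2h)$ under the homothety with center $y_0^j+y_1^j$ and ratio $b/2$. Hence
$$x_1-x_0\in y_1^j-y_0^j+bmW_{\nu_j}.$$
Summing the volumes of these sets proves the lemma. □

We call $(a,b)\in A\times A$ an *$(h,T)$-chord* for $M$ if there is a unit vector $\nu\in K_0^+$ such that
$$Ma,\,Mb\in(MA)(\nu,h),\qquad d(M(b-a),K_0)\le h,\qquad|b-a|\ge T.\tag{3.2}$$

**Lemma 3.2.** *Let $\mathcal M$ be a compact set of matrices of rank $q$. For all $h,T>0$, the set of $M\in\mathcal M$ that have an $(h,T)$-chord has measure at most $ChT^{-m-1}$, with $C$ independent of $h$ and $T$.*

*Proof.* The set is closed. We may assume that $T\le\operatorname{diam}A$ and that $h/T$ is below a small constant, since otherwise the estimate is trivial.

Put $\tau:=T/(2\sqrt n)$. Given a chord, choose $i$ that maximizes $|b_i-a_i|$. Pass to a subsegment with the same orientation, again denoted $[a,b]$, such that
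$$a_i=\alpha\in\tau\mathbb Z,\qquad b_i=\alpha\pm\tau.$$
The first two conditions of (3.2) still hold, and $|b-a|\le\sqrt n\,\tau$. There are at most $C/\tau$ choices of $i$, $\alpha$ and the sign. It suffices to bound the measure for each choice by $Ch\tau^{-m}$.

Fix all columns of $M$ except the $i$th column $v$, and let $M'$ be $M$ with that column replaced by zero. Let $A_0$ and $A_1$ be the sections of $A$ by $x_i=\alpha$ and $x_i=\alpha\pm\tau$. Since $M-M'$ is constant on each section,
$$M'a\in(M'A_0)(\nu,h),\qquad M'b\in(M'A_1)(\nu,h).$$
The vector $y:=M(b-a)=M'b-M'a\pm\tau v$ belongs to the compact convex set
$$Z:=\{y'\mid d(y',K_0)\le h,\ |y'|\le\max_{\mathcal M}\|M\|\operatorname{diam}A\}.$$
We have $|\langle\nu,y\rangle|\le h$, and $\langle\nu,\cdot\rangle\ge-h$ on $Z$. Thus $-y\in(-Z)(\nu,2h)$, and
$$\mp\tau v\in(M'A_1-Z)(\nu,3h)-(M'A_0)(\nu,3h).\tag{3.3}$$
If $q<n$, then $q=m$, and Lemma 3.1 confines $v$ to a set of measure at most $Ch\tau^{-m}$. Fubini's theorem completes this case.

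If $q=n$, then $H:=\operatorname{Im}M'$ has dimension $m$. Fix also the component $v^\perp$ of $v$ orthogonal to $H$. By compactness of $\mathcal M$, $|v^\perp|\ge C^{-1}$. Inclusion (3.3) remains true with $Z$ replaced by $Z\cap(H\pm\tau v^\perp)$, and the two convex sets in it then lie in translates of $H$.

Write $\nu=\nu_H+\nu^\perp$ with $\nu_H\in H$ and $\nu^\perp\perp H$. Since $|y|\le C\tau$,
$$h\ge|\langle\nu,y\rangle|\ge C^{-1}\tau|\nu^\perp|-C\tau|\nu_H| .$$
As $h/\tau$ is small, this forces $|\nu_H|\ge C^{-1}$. The caps in (3.3) are therefore caps of width at most $Ch$ in the direction $\nu_H/|\nu_H|$. We conclude by Lemma 3.1, applied in $H$, and Fubini's theorem. □

The next lemma refines the convex combination argument of Robinson [10].

**Lemma 3.3.** *Let $\|M\|\le R$ and $0<2s\le t<\Delta_M(s)$. Then $M$ has a $(2h,ht/(4Rs))$-chord for some $h\ge Rs$.*

*Proof.* Choose $a,b\in A$ and $x\in a+K_M$ with $|x-b|\le s$ and $d(x,A\cap[a+K_M])>t$. Put $r:=Rs$ and $e:=M(x-b)$, so that $|e|\le r$.

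The closed convex set $MA-K_0$ contains $Ma$ and is not $\mathbb R^q$. Let $\rho$ be the distance from $Ma$ to its boundary, and let $\nu$ be a unit outer normal at a nearest boundary point. Then $\nu\in K_0^+$ and $Ma\in(MA)(\nu,\rho)$. Since $Ma+\rho e/r\in MA-K_0$, there is $z\in A$ such that
$$M(z-a)-\rho e/r\in K_0,\qquad\text{while}\qquad M(b-a)+e\in K_0.\tag{3.4}$$

Put $h:=\rho+r$. By (3.4), the points $Ma,Mb,Mz$ lie in $(MA)(\nu,2h)$, and both $M(b-a)$ and $M(z-a)$ are within $h$ of $K_0$. Also by (3.4), $y:=(\rho b+rz)/h$ belongs to $A\cap[a+K_M]$. Hence
$$t/2\le t-s<|y-b|=r|z-b|/h .$$
One of $|b-a|$ and $|z-a|$ is thus at least $ht/(4r)$. □

**Theorem 3.4.** *Let $A$ be compact and convex, and let $\omega$ be a gauge with $\int_0^1\omega(s)^{-m-1}ds<\infty$. Then $\omega$ is uniformly exact for $(A,L_M)$ for almost every $M$.*

*Proof.* Let $\mathcal M$ be as in Lemma 3.2, with $\|M\|\le R$ on $\mathcal M$. If $\Delta_M(s)>t\ge2s$, Lemma 3.3 gives a $(2^{i+2}Rs,2^{i-2}t)$-chord for some integer $i\ge0$. By Lemma 3.2, the set of such $M\in\mathcal M$ has outer measure at most
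$$C\sum_{i\ge0}2^{-im}st^{-m-1}\le Cst^{-m-1}.$$

Take $s=2^{-k}$ and $t=\omega(2^{-k-1})$. By hypothesis, the numbers $st^{-m-1}$ form a convergent series; in particular $t\ge2s$ for large $k$. By the Borel–Cantelli lemma, almost every $M\in\mathcal M$ satisfies $\Delta_M(2^{-k})\le\omega(2^{-k-1})$ for all large $k$. Then $\Delta_M\le\omega$ near $0$, and Proposition 2.3 applies. Countably many sets $\mathcal M$ cover the matrices of rank $q$. □

For $m=1$ the integral condition is not necessary. We use (F3) in the standard way to obtain generic quadratic growth; compare [1].

**Proposition 3.5.** *Let $m=1$. A gauge $\omega$ is uniformly exact for $(A,L_M)$, for every compact convex $A$ and almost every $M$, if and only if $\sqrt s=O(\omega(s))$ as $s\downarrow0$.*

*Proof.* For necessity, take $A=D_X$, a unit vector $w\in\operatorname{bd}K_M$, and a unit vector $a\in K_M^+$ orthogonal to $w$. Then $A\cap[a+K_M]=\{a\}$ and $d(a+tw,A)\le t^2/2$. Hence $\Delta_M(s)\ge\sqrt{2s}$.

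For sufficiency, let $a\ne b$ and $\nu$ satisfy the first two conditions of (3.2). If $q=1$, then $\nu$ is one of $\nu_1=1$ and $\nu_2=-1$. Otherwise $q=n=2$, and we let $\nu_1,\nu_2$ be the two unit vectors of $\operatorname{bd}K_0^+$. In that case a point $y\in K_0$ within $h$ of $M(b-a)$ satisfies
$$|y|\,d(\nu,\operatorname{bd}K_0^+)\le\langle\nu,y\rangle\le2h.$$
In both cases, $|\nu-\nu_i|\le Ch/|b-a|$ for some $i$, where $C$ may depend on $M$.

Put $\xi=M^\top\nu$ and $\xi_i=M^\top\nu_i$. By (F3), applied to the support function of $A$, for almost every $M$ there are $a_i\in A$ and $C$ such that
$$\langle\xi',z-a_i\rangle\le C|\xi'-\xi_i|^2\quad\text{for all }\xi'\in X,\ z\in A .$$
For $z\in\{a,b\}$ we also have $\langle\xi,z-a_i\rangle\ge-h$. Take $\xi'=\xi+re$, with $e\in S_X$ arbitrary and $r=\sqrt h+|\xi-\xi_i|$. This gives $|z-a_i|\le Cr$. Therefore $|b-a|\le C(\sqrt h+h/|b-a|)$, which implies $|b-a|\le C\sqrt h$.

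In Lemma 3.3 we thus have $t\le Cs/\sqrt h\le C\sqrt s$. So $\Delta_M(s)=O(\sqrt s)$, and Proposition 2.3 applies. □

## 4. Necessity of the integral condition

Until the statement of Theorem 4.6, we assume that $m\ge2$ and that $\omega$ is a gauge with $\int_0^1\omega(s)^{-m-1}ds=\infty$. We construct a convex function on $\mathbb R^m$ whose epigraph has many long, almost tangent segments. Lemma 4.2 produces such segments for a whole block of consecutive scales. Randomly placed copies of that model are then superposed for infinitely many blocks.

Put $T_k:=2^{-k}$. We begin by replacing $\omega$ with a convenient series.

**Lemma 4.1.** *There are $\theta_k\in[0,1]$, $k\ge1$, such that $\sum_k\theta_k=\infty$,*
$$T_k^{-1}\,\omega\big((2m+4)\theta_kT_k^{m+1}\big)\to0,\tag{4.1}$$
*and, whenever $\theta_k>0$,*
$$\theta_k\ge k^{-2},\qquad\theta_i\le2^{(i-k)/2}\theta_k\quad\text{for all }i\ge k.\tag{4.2}$$

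*Proof.* Let $s_k:=\max\{s\in[0,1]\mid\omega(s)\le T_k\}$. Since $\omega>T_{k+1}$ on $(s_{k+1},s_k]$, the series $\sum_k s_kT_k^{-m-1}$ diverges. So does $\sum_k s_{k+r}T_k^{-m-1}$ for each fixed $r$. Hence, if the integers $r(k)$ tend to infinity slowly enough, the numbers
$$\theta_k:=\min\{1,\ s_{k+r(k)}T_k^{-m-1}/(2m+4)\}$$
have a divergent sum. They satisfy (4.1).

Call an index *retained* if it satisfies the second condition in (4.2). For each $k$, an index $i\ge k$ maximizing $2^{-i/2}\theta_i$ is retained, and $\theta_k\le2^{-(i-k)/2}\theta_i$. Thus the sum over retained indices diverges. Replace all other terms by zero, and then do the same with the terms smaller than $k^{-2}$. □

Define $k_2:=1$ and $k_{j+1}:=k_j+\lfloor\log_2j\rfloor$, and set
$$I_j:=\{k\mid k_j\le k<k_{j+1},\ \theta_k>0\},\qquad\Theta_j:=\sum_{k\in I_j}\theta_k,\qquad R_j:=2^{-k_j},$$
$$P_j:=j^{2m+14},\qquad\gamma_j:=jP_j^mR_j^m,\qquad\zeta_j:=\tfrac13j^{-m-4}R_j^m .$$
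We have $R_{j+1}\le2R_j/j$, so $R_j$ tends to zero faster than any power of $j$. Since $k_{j+1}\le j^2$,
$$R_j/j\le T_k\le R_j\quad\text{and}\quad\sigma_k:=\theta_kT_k^m\ge3\zeta_j\qquad\text{for }k\in I_j.\tag{4.3}$$
Up to Lemma 4.3, constants depend only on $m$.

**Lemma 4.2.** *For every large $j$ there are a convex $\gamma_j$-Lipschitz function $\Psi_j:\mathbb R^m\to\mathbb R$ with $\Psi_j(0)=0$, and a Borel set $E_j\subset S^{m-1}\times[-\gamma_j,\gamma_j]$ of measure at least $C^{-1}R_j^m\Theta_j$, with the following properties.*

*(i) $\Psi_j$ is locally affine outside a union of at most $CP_j$ hyperplanes.*

*(ii) If $y,y'\in D(0,2m^2R_j)$ lie outside these hyperplanes and $|y_2-y_2'|>R_j/P_j$, then $|\nabla\Psi_j(y)-\nabla\Psi_j(y')|\ge P_jR_j^m$.*

*(iii) For each $(e,b)\in E_j$ there are $k\in I_j$, $t\in[T_k,mT_k]$ and $y,p\in\mathbb R^m$ such that $y$ and $y+te$ lie in $[0,R_j]^m$, and*
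$$\langle p,e\rangle=b,\qquad D(p,\zeta_j)\subset\partial\Psi_j(y),\qquad\Psi_j(y+te)-\Psi_j(y)-tb\le(m+4)\sigma_kT_k .$$

*Proof.* We drop the index $j$. Put $W:=R/P$ and $\Gamma_i:=(8P)^{i-1}R^m$. With $\mu$ running over integers, define
$$g(r):=\sum_{k\in I}\sigma_k\sum_{0\le\mu<R/T_k}(r-\mu T_k)_+,\qquad h(r):=\sum_{|\mu|\le2m^2P}(r-\mu W)_+,$$
$$\Psi(y):=g(y_1)+\sum_{i=2}^m\Gamma_i\,\big(h(y_i)-h(0)\big).$$
The function $g$ has at most $j$ kinks. Its slopes lie in $[0,2R^m]$, because $\sum_k\sigma_kR/T_k\le R\sum_kT_k^{m-1}\le2R^m$. Hence the Lipschitz constant of $\Psi$ is at most $CP^mR^m\le\gamma$. Properties (i) and (ii) follow from the formula.

Fix $k\in I$ and put $\phi_k:=W/T_k\in[1/P,1]$. Consider all vectors $v,y,p$ of the form
$$v=(1,v_2,\dots,v_m),\qquad\phi_k/2<v_i\le\phi_k\quad(i\ge2),$$
$$y=(\mu_1T_k,\mu_2W,\dots,\mu_mW),\qquad0\le\mu_1<R/T_k,\quad0\le\mu_i<P\quad(i\ge2),$$
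$$p_1\in g'_+(y_1)-[\sigma_k/3,\,2\sigma_k/3],\qquad p_i=\Gamma_ih'_+(y_i)-\zeta\quad(i\ge2).$$
The jump of $g'$ at $y_1$ is at least $\sigma_k\ge3\zeta$, and $\Gamma_i\ge2\zeta$. Thus $D(p,\zeta)\subset\partial\Psi(y)$.

Only scales finer than $T_k$ give kinks of $g$ in $(y_1,y_1+T_k)$. By (4.2), their total jump is at most
$$\sum_{i\in I,\ i>k}\sigma_iT_k/T_i\le\sigma_k\sum_{i>k}2^{-(i-k)/2}\le3\sigma_k .$$
Also, $h$ is affine on $[y_i,y_i+W]$. Therefore
$$\Psi(y+T_kv)-\Psi(y)-T_k\langle p,v\rangle\le4\sigma_kT_k+(m-1)\zeta W\le(m+4)\sigma_kT_k .$$
Let $E$ consist of all the pairs $(v/|v|,\langle p,v\rangle/|v|)$ obtained in this way, for all $k\in I$. Then (iii) holds with $t=T_k|v|$.

It remains to estimate the measure of $E$. Fix $k$ and $v$. The admissible numbers $p_1$ fill $R/T_k$ disjoint intervals of length $\sigma_k/3$ inside $[0,2R^m]$. Suppose that two tuples $(\mu_2,\dots,\mu_m)$ differ, and let $i$ be the last index at which they do. The corresponding values of $\sum_{r\ge2}p_rv_r$ then differ by at least
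$$\tfrac12\Gamma_i\phi_k-P\phi_k\sum_{2\le r<i}\Gamma_r\ge\tfrac14\Gamma_i\phi_k\ge2R^m .$$
So the values of $\langle p,v\rangle$ fill a set of length $P^{m-1}R\sigma_k/(3T_k)$. The points $(v_2,\dots,v_m,\langle p,v\rangle)$ arising from the index $k$ thus form a set of volume
$$\Big(\frac{\phi_k}2\Big)^{m-1}\frac{P^{m-1}R\sigma_k}{3T_k}=\frac{2^{1-m}}3R^m\theta_k .$$
These sets are disjoint for different $k$, since the ranges of $v_2$ are disjoint. Finally, the map $(v_2,\dots,v_m,b)\mapsto(v/|v|,b/|v|)$ is injective, with Jacobian $|v|^{-m-1}\ge C^{-1}$. □

We now superpose the models. Let $N:=2m^2+15m+10$. Choose an arithmetic progression $J$ with difference $N$ such that $\sum_{j\in J}\Theta_j=\infty$. We take its first term $j_0$ large enough for the estimates below. From now on, the indices $i,j$ of generations belong to $J$. Put
$$\kappa_j:=j^{-m-5}R_{j-N}^{m-1},\qquad\rho_j:=4mR_j .$$
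Both $R_{j+N}/R_j$ and $R_j/R_{j-N}$ are at most $j^{1-N}$. Consequently,
$$\gamma_j\le j^{-3}\kappa_jR_j,\qquad P_jR_{j+N}\le j^{-2}R_j,\qquad R_j\sum_{i>j}\kappa_i\le6\zeta_j/j.\tag{4.4}$$

The *cubes of generation $j$* are the closed cubes of side $\rho_j$ centered at the points $z\in\rho_j\mathbb Z^m$. The *core* of a cube is the concentric open cube of side $(1-j^{-2})\rho_j$. It contains $D(z,\sqrt mR_j)$.

To each cube attach a Haar-distributed orthogonal matrix $O_z$ and a vector $\tau_z$ uniformly distributed in $B(0,5\gamma_j)$. All these choices are independent, also across generations; the generation is suppressed in the notation. Define
$$\psi_z(x):=\langle\tau_z,x-z\rangle+\Psi_j(O_z(x-z)),$$
$$u_j(x):=\max_{z\in\rho_j\mathbb Z^m}\Big\{\kappa_j\langle z,x\rangle-\tfrac12\kappa_j|z|^2+\psi_z(x)\Big\}.$$

Each $\psi_z$ is convex and $6\gamma_j$-Lipschitz, and vanishes at $z$. A maximizing $z$ minimizes $\frac12\kappa_j|x-z|^2-\psi_z(x)$. Comparison with the nearest lattice point gives $|x-z|\le\sqrt m\rho_j/2+12\gamma_j/\kappa_j$. So the maximum is locally finite, $u_j$ is convex, and for some $C_1=C_1(m)\ge m^2$,
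$$\partial u_j(x)\subset D(\kappa_jx,\ C_1\kappa_jR_j).\tag{4.5}$$

On the core centered at $z$, the maximum is attained by $z$. Indeed, for $x$ in this core and $z'=z+\rho_j\mu$ with $\mu\in\mathbb Z^m\setminus\{0\}$,
$$|x-z'|^2-|x-z|^2\ge j^{-2}\rho_j^2|\mu|^2,\qquad|\psi_z(x)|+|\psi_{z'}(x)|\le C\gamma_j\rho_j|\mu|,$$
and the claim follows from (4.4).

In particular $u_j(0)=0$, and by (4.5) the series $u:=\sum_{j\in J}u_j$ defines a finite convex function. Put $r_j:=4C_1R_j$, which exceeds the diameter of a cube of generation $j$. By (4.4) and (4.5), for every $x$,
$$\sum_{i>j}\operatorname{Lip}\big(u_i-\kappa_i\langle x,\cdot\rangle;\ D(x,r_j)\big)\le\zeta_j/2.\tag{4.6}$$

Let $\Omega$ be the set of $x\in[0,1]^m$ such that, for every $j$, the ball $D(x,r_{j+N})$ lies in a core of generation $j$ and misses the hyperplanes of Lemma 4.2(i), carried to that core by $y\mapsto z+O_z^{-1}y$. By (4.4), the $j$th condition excludes at most a fraction $Cj^{-2}$ of each cube. Hence $\operatorname{vol}\Omega\ge\frac12$ for every outcome of the random choices. For $x\in\Omega$, the function $u_j$ is affine on $D(x,r_{j+N})$, and we put
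$$\pi(x):=\sum_{j\in J}\nabla u_j(x).$$

**Lemma 4.3.** *There is a finite constant $C_2$, independent of the outcome, such that*
$$\int_\Omega\frac{dx'}{|\pi(x)-\pi(x')|}\le C_2\quad\text{for every }x\in\Omega .$$

*Proof.* All the maps $\nabla u_i$ are monotone. Keeping only the $j$th term of $\langle\pi(x)-\pi(x'),x-x'\rangle$ and using (4.5), we get
$$|\pi(x)-\pi(x')|\ge\tfrac12\kappa_j|x-x'|\quad\text{if }|x-x'|\ge r_j.\tag{4.7}$$
This bounds the part of the integral where $|x-x'|\ge r_{j_0}$.

Consider the points $x'\in\Omega$ with $r_{j+N}\le|x-x'|<r_j$. The generations $i<j$ contribute nothing to $\pi(x)-\pi(x')$. By (4.6), the generations $i>j$ contribute at most $\zeta_j$ in norm. For generation $j$ we have
$$|\nabla u_j(x)-\nabla u_j(x')|\ge P_jR_j^m,$$
except when $x'$ lies in a set $U$ of volume at most $CR_j^m/P_j$. For two points in the same cube this is Lemma 4.2(ii). For points in different cubes, the difference is at least $\kappa_j\rho_j-12\gamma_j\ge\gamma_j$.

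The points outside $U$ thus contribute at most $C/P_j$ to the integral. By (4.7), applied to generation $j+N$, those in $U$ contribute at most
$$\frac2{\kappa_{j+N}}\int_U\frac{dx'}{|x-x'|}\le\frac{C(\operatorname{vol}U)^{1-1/m}}{\kappa_{j+N}}\le Cj^{m+5}P_j^{-1/2}=Cj^{-2}.$$
Here we compared $U$ with the ball of the same volume centered at $x$, and used $m\ge2$. Summation over $j$ ends the proof. □

A cube of generation $j$ is *regular* if it meets $[0,1]^m$ and every $u_i$ with $i<j$ is affine on it. Every cube that meets $\Omega$ is regular. For a regular cube with center $z$, put
$$p_z:=\sum_{i<j}\nabla u_i(z)+\sum_{i\ge j}\kappa_iz .$$
Regularity and $p_z$ depend only on the generations before $j$. Since $j_0$ is large, $|p_z|\le\frac1{16}$ and $\gamma_j\le\frac1{16}$. By (4.6), on the core we have
$$u(x)=\langle p_z,x\rangle+\psi_z(x)+\chi_z(x),\quad\text{where $\chi_z$ is $(\zeta_j/2)$-Lipschitz},\tag{4.8}$$
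and $|\pi(x)-p_z|\le7\gamma_j$ at the points of $\Omega$ in the cube.

We next bring in the cone. From here on, constants may also depend on it and on $C_2$, but not on $j$ or on the outcome. Let $\mathcal H$ be the set of square matrices $H$ of order $m+1$ with $\|H-I\|\le\frac12$.

**Lemma 4.4.** *Let $K\ne\{0\}$ be a closed convex cone in $\mathbb R^{m+1}$ with $\dim K^+\ge m$. After a rotation of $K$, there is a compact set $\Sigma\subset\operatorname{bd}K^+$ with the following properties.*

*(i) For each $\xi\in\Sigma$ there is a unit vector $v_\xi\in K$, orthogonal to $\xi$, such that $d(\xi+\eta,K^+)\le C|\eta|^2$ for all $\eta\perp v_\xi$.*

*(ii) For $|p|,|p'|\le\frac1{16}$ and $0<\gamma\le\frac1{16}$, the sets $\mathcal H(p,\gamma):=\{H\in\mathcal H\mid d(H(p,-1),\Sigma)<\gamma\}$ satisfy*
$$\operatorname{vol}\mathcal H(p,\gamma)\ge C^{-1}\gamma,\qquad\operatorname{vol}\big(\mathcal H(p,\gamma)\cap\mathcal H(p',\gamma)\big)\le\frac{C\gamma^2}{\gamma+|p-p'|}.$$

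*Proof.* If $K^+$ spans a hyperplane, take a small compact ball in its relative interior as $\Sigma$, and a unit normal of that hyperplane as $v_\xi$. If $K^+$ is solid, its boundary is locally the graph of a convex function. By (F3), property (i) holds at almost every boundary point, with the inner unit normal and a constant depending on the point. We take a compact set of positive area on which this constant is bounded.

In both cases $\Sigma$ has positive $m$-dimensional Hausdorff measure. After a rotation, a dilation and the passage to a subset, we may assume that $\Sigma\subset D(-e_{m+1},\frac1{16})$. Let $\Sigma_\gamma$ be its open $\gamma$-neighborhood. A maximal $\gamma$-separated subset of $\Sigma$ has at least $C^{-1}\gamma^{-m}$ points. Together with (F2), this gives
$$\operatorname{vol}\Sigma_\gamma\ge C^{-1}\gamma,\qquad\operatorname{vol}(\Sigma_\gamma\cap D(\xi,r))\le C\gamma r^m\quad\text{for all }\xi\text{ and }r\ge\gamma.\tag{4.9}$$

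Write $H=(H',h)$, where $h$ is the last column, so that $H(p,-1)=H'p-h$. If $H'$ is within $\frac14$ of the corresponding block of $I$ and $h\in H'p-\Sigma_\gamma$, then $H\in\mathcal H(p,\gamma)$. This proves the first estimate in (ii).

Put $r:=|p-p'|$. If $r\le\gamma$, the second estimate follows from $\operatorname{vol}\mathcal H(p,\gamma)\le C\operatorname{vol}\Sigma_\gamma\le C\gamma$. If $r>\gamma$, put $\nu=(p,-1)$ and $e=((p'-p)/r,0)$. These vectors can be completed by unit vectors to a basis of determinant $\pm1$. Hence the image of Lebesgue measure on $\mathcal H$ under $H\mapsto(H\nu,He)$ has bounded density.

On the intersection under consideration, $H\nu\in\Sigma_\gamma$ and $H\nu+rHe\in\Sigma_\gamma\cap D(H\nu,2r)$. By (4.9), its measure is at most $C\gamma\cdot\gamma r^m/r^{m+1}=C\gamma^2/r$. □

**Proposition 4.5.** *Let $K$ be as in Lemma 4.4. There are a convex body $A_0\subset\mathbb R^{m+1}$ and a set of positive measure of invertible matrices $G$ with the following property. For each such $G$ there are sequences $a_r\in A_0$ and $x_r\in a_r+GK$ such that each $a_r$ maximizes a nonzero functional from $(GK)^+$ over $A_0$, and*
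$$0<|x_r-a_r|\to0,\qquad\frac{\omega(d(x_r,A_0))}{|x_r-a_r|}\to0.\tag{4.10}$$

*Proof.* The statement is unaffected by a rotation of $K$. We take
$$A_0:=\{(x,t)\mid x\in[-1,2]^m,\ u(x)\le t\le1+\max_{[-1,2]^m}u\}$$
for a suitable outcome. We consider $G=H^\top$ with $H\in\mathcal H$, so that $(GK)^+=H^{-1}K^+$.

*Step 1: active cubes.* A regular cube of generation $j$ is *active* for $H$ if $H\in\mathcal H(p_z,\gamma_j)$. Let $Z_j(H)$ be the total volume of the active cubes divided by $\gamma_j$. Let $Z_j'(H)\le Z_j(H)$ be the volume of their intersection with $\Omega$, divided by $\gamma_j$.

For points $x,x'\in\Omega$ in the cubes centered at $z,z'$, we have $|\pi(x)-\pi(x')|\le14\gamma_j+|p_z-p_{z'}|$. Lemmas 4.4(ii) and 4.3 therefore give, for every outcome,
$$\int_{\mathcal H}Z_j'\ge C^{-1},\qquad\int_{\mathcal H}(Z_j')^2\le C\iint_{\Omega\times\Omega}\frac{dx\,dx'}{|\pi(x)-\pi(x')|}\le C .$$
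Since $t^2=\min\{1,t\}\max\{t,t^2\}$ for $t\ge0$, the Cauchy–Schwarz inequality yields $\int_{\mathcal H}\min\{1,Z_j\}\ge C^{-1}$.

Put $\alpha_j:=\min\{1,\Theta_j\}$, so that $\sum_{j\in J}\alpha_j=\infty$. The averages
$$\frac{\sum_{i\le j}\alpha_i\min\{1,Z_i\}}{\sum_{i\le j}\alpha_i}$$
are bounded by $1$, and their integrals are bounded away from zero. They cannot tend to zero almost everywhere. Hence, for every outcome,
$$\sum_{j\in J}\alpha_j\min\{1,Z_j(H)\}=\infty\quad\text{on a set of $H$ of positive measure}.\tag{4.11}$$

*Step 2: successful cubes.* Fix a sequence dense in $\Sigma$, and fix $H$. For an active cube of generation $j$, let $\xi$ be the first term of this sequence with $|H(p_z,-1)-\xi|<\gamma_j$. Write $Gv_\xi=(w',\beta')$. Then
$$|\langle p_z,w'\rangle-\beta'|=|\langle H(p_z,-1)-\xi,v_\xi\rangle|<\gamma_j .$$
Since $|Gv_\xi|\ge\frac12$, it follows that $|w'|\ge\frac13$. Dividing by $|w'|$, we obtain
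$$(w,\beta)\in GK,\qquad|w|=1,\qquad|\beta-\langle p_z,w\rangle|\le3\gamma_j .$$
Call the cube *successful* if
$$(e,b):=\big(O_zw,\ \beta-\langle p_z+\tau_z,w\rangle\big)\in E_j .$$

Condition on the earlier generations. Then $e$ is uniform on $S^{m-1}$, while $b$ is independent of $e$ and has density at least $C^{-1}\gamma_j^{-1}$ on $[-\gamma_j,\gamma_j]$. By Lemma 4.2, each active cube succeeds with probability at least $C^{-1}R_j^m\Theta_j/\gamma_j$, independently of the others. The conditional probability of at least one success in generation $j$ is therefore at least
$$1-\exp(-C^{-1}\Theta_jZ_j)\ge C^{-1}\alpha_j\min\{1,Z_j\}.$$

By (F4), for each fixed $H$ there are almost surely infinitely many generations with a success on the event that the series in (4.11) diverges. All these events are jointly measurable in $H$ and the outcome. By (4.11) and Fubini's theorem, we can fix an outcome for which the matrices $H$ with successes in infinitely many generations form a set of positive measure.

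*Step 3: the points given by a success.* For a successful cube, take $k,t,y,p$ from Lemma 4.2(iii), and put
$$x^0:=z+O_z^{-1}y,\qquad\bar p:=p_z+\tau_z+O_z^{-1}p .$$
Both $x^0$ and $x^0+tw$ lie in the core. Moreover, $\langle\bar p,w\rangle=\beta$ and $|\bar p-p_z|\le6\gamma_j$. By (4.8),
$$u(x)-u(x^0)-\langle\bar p,x-x^0\rangle\ge\tfrac12\zeta_j|x-x^0|$$
on the core. By convexity, $D(\bar p,\zeta_j/2)\subset\partial u(x^0)$. From (4.8) and (4.3) we also get
$$0\le u(x^0+tw)-u(x^0)-t\beta\le(2m+4)\theta_kT_k^{m+1}.\tag{4.12}$$

The vector $(\bar p,-1)$ is orthogonal to $Gv_\xi$. Hence $\eta:=H(\bar p,-1)-\xi$ is orthogonal to $v_\xi$, and $|\eta|\le10\gamma_j$. By Lemma 4.4(i), $(\bar p,-1)$ lies within $C\gamma_j^2$ of $(GK)^+$. For large $j$, rescaling a nearest point gives $(p',-1)\in(GK)^+$ with
$$|p'-\bar p|\le C\gamma_j^2\le\zeta_j/2 .$$
The last inequality holds because $\gamma_j^2/\zeta_j$ is $R_j^m$ times a polynomial in $j$.

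Thus $p'\in\partial u(x^0)$, and $a:=(x^0,u(x^0))$ maximizes $(p',-1)$ over $A_0$. The point $x:=a+t(w,\beta)$ belongs to $a+GK$, and $T_k\le|x-a|\le CT_k$. By (4.12), $d(x,A_0)\le(2m+4)\theta_kT_k^{m+1}$. Along the successful generations $k\to\infty$, so (4.1) gives (4.10). □

We can now prove the main result.

**Theorem 4.6.** *Let $K_0$, $L_M$ and $m$ be as in Section 2, with $m\ge2$. For any gauge $\omega$, the following are equivalent:*

*(i) for every nonempty compact convex $A\subset\mathbb R^n$, the gauge $\omega$ is uniformly exact for $(A,L_M)$ for almost every $M$;*

*(ii) $\displaystyle\int_0^1\frac{ds}{\omega(s)^{m+1}}<\infty$.*

*If (ii) fails, there is a convex body $A$ such that, for almost every $M$, some linear function $f:X\to\mathbb R$ has the following property. For all $\lambda,\varepsilon>0$ there are $\delta>0$ and an $(\varepsilon,\delta)$-minimum of $f$ on $A$ that is not an $(\varepsilon,\delta)$-minimum of $f+\lambda\omega(d(\cdot,A))$ on $X$, both with respect to $L_M$.*

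*Proof.* Theorem 3.4 shows that (ii) implies (i). It remains to prove the last assertion, so suppose that the integral diverges.

For a compact convex set $V$, let $\mathcal N(V)$ be the set of matrices $M$ with $q$ rows such that, for every integer $r\ge1$, there are a unit vector $\nu\in K_0^+$, a point $a\in V$ and a point $x$ with
$$Ma\in(MV)(\nu,0),\quad M(x-a)\in K_0,\quad0<|x-a|\le\frac1r,\quad\omega(d(x,V))\le\frac{|x-a|}r.\tag{4.13}$$
For each $r$ this is an $F_\sigma$ condition on $M$, so $\mathcal N(V)$ is a Borel set. It is invariant under positive scalars, and it has two further properties.

- $\mathcal N(V)\subset\mathcal N(V+V')$ for every nonempty compact convex $V'$. Indeed, we can add to both $a$ and $x$ a maximizer of $M^\top\nu$ over $V'$.
- If $G$ is invertible, $\|G\|\le1$ and $MG\in\mathcal N(V)$, then $M\in\mathcal N(GV)$. Indeed, $d(Gx,GV)\le d(x,V)$, and $|G(x-a)|$ is comparable to $|x-a|$.

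Fix a $q\times(m+1)$ matrix $M_0$ of rank $q$. The cone $K:=M_0^{-1}(K_0)$ is nonzero, and $\dim K^+=q\ge m$. For $A_0$ and $G$ as in Proposition 4.5, we have $M_0G^{-1}\in\mathcal N(A_0)$. The map $G\mapsto M_0G^{-1}$ is a submersion, so preimages of null sets are null. Hence $\mathcal N(A_0)$ has positive measure. The same holds for $A_1:=A_0\times\{0\}\subset\mathbb R^n$, because the remaining columns of $M$ can be arbitrary.

Let $(G_i)_{i\ge1}$ be a dense sequence of invertible matrices of order $n$, and define the convex body
$$A:=D_X+\sum_{i\ge1}2^{-i}\|G_i\|^{-1}G_iA_1 .$$
By the two properties above, $M\in\mathcal N(A)$ whenever $MG_i\in\mathcal N(A_1)$ for some $i$.

Suppose that the complement $\mathcal E$ of $\mathcal N(A)$ has positive measure. Choose density points $M_1$ of $\mathcal N(A_1)$ and $M_2$ of $\mathcal E$, both of rank $q$, and an invertible $G$ with $M_2G=M_1$. Then $\mathcal EG\cap\mathcal N(A_1)$ has positive measure. The indicator function of $\mathcal EG$ depends continuously on $G$ in $L^1_{\rm loc}$, so some $\mathcal EG_i$ also meets $\mathcal N(A_1)$. This is a contradiction. Thus almost every $M$ belongs to $\mathcal N(A)$.

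Letting $h\downarrow0$ in Lemma 3.2 shows that almost every $M$ has no $(0,T)$-chord in $A$ for any $T>0$. Fix $M\in\mathcal N(A)$ with this property, and take $a_r,x_r$ from (4.13). Any other point of $A\cap[a_r+K_M]$ would form such a chord with $a_r$. Therefore $A\cap[a_r+K_M]=\{a_r\}$, and $a_r$ is an $(\varepsilon,\delta)$-minimum on $A$ of every real function, for all $\varepsilon,\delta>0$.

Along a subsequence, $(x_r-a_r)/|x_r-a_r|$ converges to a unit vector $w$. Put $f:=-\langle w,\cdot\rangle$. Given $\lambda$ and $\varepsilon$, for large $r$ in this subsequence we have $|x_r-a_r|<\varepsilon$ and
$$f(x_r)+\lambda\omega(d(x_r,A))\le f(a_r)-\tfrac12|x_r-a_r| .$$
The assertion follows with $\delta=\frac12|x_r-a_r|$. □

**Example 4.7.** Let $m\ge2$ and $\beta\ge0$, and let $\omega_\beta$ be a gauge that equals $(s\log^\beta(1/s))^{1/(m+1)}$ near $0$. It satisfies Theorem 4.6(i) exactly when $\beta>1$. For a single direction in $\mathbb R^3$, the gauge $(s\log^2(1/s))^{1/3}$ thus works for every convex body and almost every direction. On the other hand, there is a convex body for which $(s\log(1/s))^{1/3}$ fails in almost every direction.

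One may instead keep Clarke's penalty $\lambda\ell\,d(\cdot,A)c$ and accept a larger tolerance. Put
$$\eta(\lambda):=\sup_{s\ge0}\,(\Delta_M(s)-\lambda s).$$
The proof of Proposition 2.3 shows that this is the least $\eta\ge0$ such that, for all data satisfying (2.1), every $(\varepsilon,\delta,c)$-minimum on $A$ is an $(\varepsilon,\delta+\ell\eta,c)$-minimum of the penalized map on $X$. For every compact convex $A$, every $\beta>1$ and almost every $M$,
$$\eta(\lambda)=O\big((\lambda^{-1}\log^\beta\lambda)^{1/m}\big)\quad\text{as }\lambda\to\infty.\tag{4.14}$$
Indeed, the bounds $\Delta_M=O(\omega_\beta)$ and $\Delta_M(s)\le s+\operatorname{diam}A$ give $\Delta_M(s)\le\lambda s$ for all $s\ge s_\lambda:=C\lambda^{-1-1/m}\log^{\beta/m}\lambda$. Hence $\eta(\lambda)\le\Delta_M(s_\lambda)\le\lambda s_\lambda$.

For the body that Theorem 4.6 associates with $\omega_1$, estimate (4.14) with $\beta=1$ fails for almost every $M$. Otherwise, the choice $\lambda=\omega_1(s)/s$ in $\Delta_M(s)\le\lambda s+\eta(\lambda)$ would give $\Delta_M=O(\omega_1)$.

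## 5. Concluding remarks

For compact convex feasible sets and convex cones of directions in generic linear position, the minimum point can be removed from the penalty of [2, Theorem 2.4] without changing $\varepsilon$ or $\delta$. Proposition 3.5 and Theorem 4.6 determine the cost, which depends on the cone only through $m$. For $m=1$ the square root is the smallest admissible gauge, up to constants. For $m\ge2$ there is no smallest one: if $\omega$ passes the integral test, so does $\omega(s)\big(\int_0^s\omega^{-m-1}\big)^{1/(2m+2)}$, which is $o(\omega(s))$.

Our notion of genericity allows all invertible linear maps. We have not treated generic rotations of an arbitrary cone, or nonconvex cones of directions.
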